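\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\Sc}{\mathrm{Sc}}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Rm}{Rm}
\DeclareMathOperator{\tr}{tr}

\title[Sharp stability of scalar curvature]{Sharp stability and uniform estimation of scalar curvature under an upper curvature bound}
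\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that scalar curvature, regarded as a measure, depends H\"older continuously on the underlying metric space. The constants depend only on the dimension, upper bounds for the sectional curvature and the volume, and a lower bound for the injectivity radius. If the distances in two such manifolds agree up to a relative error $\eps$ and an additive error $\delta$, then their scalar-curvature measures differ by $O(\eps^{1/2}+\delta^{1/7})$ in the bounded-Lipschitz norm. The exponent $1/2$ is optimal. We also give an explicit estimator that takes a noisy distance matrix as input and converges at a polynomial rate, uniformly over this class and without any regularity of the sampling density. Both results rest on an approximate Gauss--Bonnet formula for geodesic balls that holds in every dimension.
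\end{abstract}

\maketitle

\section{Introduction}

A Riemannian manifold $M$ is in particular a metric space, and the metric determines the curvature. For the scalar curvature $S$, one link is the expansion
\begin{equation}\label{eq:taylor}
\frac{\vol B(x,r)}{v_nr^n}=1-\frac{S(x)}{6(n+2)}r^2+O(r^4),
\end{equation}
in which $n=\dim M$ and $v_n$ is the volume of the unit ball in $\bR^n$. Hickok and Blumberg~\cite{HB} turned \eqref{eq:taylor} into an estimator that needs only a distance matrix, and they proved asymptotic stability and convergence theorems for samples from one fixed manifold. The radius at which \eqref{eq:taylor} becomes accurate depends on the size and smoothness of the curvature, however, and a finite data set does not reveal these.

In this paper we ask for a uniform statement: if two spaces have nearly the same distances, how close must their scalar curvatures be? For subsets of Euclidean space, Chazal et al.~\cite{chazal} proved a square-root law for curvature measures. We prove an intrinsic square-root law.

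Fix $n\ge2$ and $V>0$. Let $\cM$ be the class of closed, connected, smooth Riemannian $n$-manifolds with
\[
\text{sectional curvature}\le 1,\qquad \text{injectivity radius}\ge1,\qquad \text{volume}\le V.
\]
Other bounds reduce to these by rescaling. There is no lower bound on the curvature and no bound on its derivatives. Curvature may therefore oscillate, or concentrate along edges as in a polyhedral space, and its value at a point cannot be estimated. We study instead the measure $\Sc_M:=S\cdot\vol$ in the norm
\[
\|\tau\|_{\BL}:=\sup\Big\{\int\varphi\,d\tau : |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\}.
\]
A Borel map $\iota$ from a metric space $(Y,d_Y)$ to $(M,d)$ is an \emph{$(\eps,\delta)$-approximation} if every point of $M$ is within $\delta$ of $\iota(Y)$ and
\[
|d_Y(y,z)-d(\iota y,\iota z)|\le \eps\, d(\iota y,\iota z)+\delta\qquad\text{for all }y,z\in Y.
\]
Our first main theorem is the stability estimate.

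\begin{theoremA}[Theorem~\ref{thm:stability}]
If $M,M'\in\cM$ and $f\colon M'\to M$ is an $(\eps,\delta)$-approximation, then
\[
\|f_*\Sc_{M'}-\Sc_M\|_{\BL}\le C(n,V)\,\big(\eps^{1/2}+\delta^{1/7}\big).
\]
\end{theoremA}

\begin{remark}
The exponent $1/2$ cannot be improved in any dimension (Section~\ref{sec:examples}). Taking $\eps=0$ and $\varphi=1$ shows that total scalar curvature is H\"older continuous on $\cM$ for the Gromov--Hausdorff distance, with an exponent that does not depend on $n$.
\end{remark}

Our second main theorem says that the measure can be computed from data.

\begin{theoremB}[Theorem~\ref{thm:convergence}]
Given a finite metric space $Y$ and the numbers $n,\eps,\delta$, one linear program and logarithmically many matrix--vector products produce a signed measure $\widehat{\Sc}$ on $Y$ with the following property. If $\eps$ and $\delta$ are small in terms of $n$ and $V$, then
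\[
\|\iota_*\widehat{\Sc}-\Sc_M\|_{\BL}\le C(n,V)\,\big(\eps^{1/3}+\delta^{1/7}\big)
\]
for every $M\in\cM$ and every $(\eps,\delta)$-approximation $\iota\colon Y\to M$.
\end{theoremB}

The proofs have three ingredients. First, we replace \eqref{eq:taylor} by a formula that relates the area of a geodesic sphere to the integral of $S$ over the ball inside it (Theorem~\ref{thm:GB}). On a surface this is the Gauss--Bonnet formula. In higher dimensions its error is uniformly small on average over the center. Second, the formula shows that a single-scale estimator overcounts concentrated curvature by the local volume ratio, and we remove this bias by combining many scales. Third, the triangle inequality, applied in both manifolds, cancels the leading effect of metric distortion. This last step improves $\eps^{1/3}$ to $\eps^{1/2}$.

We do not claim that the exponent $1/7$ is optimal. Also, the rate $\eps^{1/2}$ is attained from data only by a nonconstructive estimator (Corollary~\ref{cor:optimal}).

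\subsection*{Applications}
Shortest paths in a neighborhood graph approximate geodesic distances up to a relative error~\cite{graph}, so both kinds of error in our theorems occur in practice. Theorem~B asks only that the sample be dense. It therefore applies to every sampling distribution that dominates a multiple of the volume (Corollary~\ref{cor:sample}).

By Theorem~A, the measures $\Sc_{M_i}$ form a Cauchy sequence whenever $M_i\in\cM$ converge in the Gromov--Hausdorff sense. The limit space, which may be singular, thus carries a canonical scalar-curvature measure. A dense sample of the limit also approximates $M_i$ for large $i$, so our estimator recovers this measure at the same rate.

\subsection*{Related Work}
Pointwise curvature estimators have been studied for embedded data~\cite{AL,pnas} and for metric or graph data~\cite{GTW,HB,HB2}. Their guarantees require control of the curvature from both sides, along with additional smoothness. In~\cite[Theorem 4.1]{HB} there is also a condition on the modulus of continuity of the density, which on a connected manifold holds only for the uniform density. Square-root stability in the Hausdorff distance is known for the curvature measures of offsets~\cite{chazal} and for the support measures of convex bodies~\cite{HS}. Both results use an ambient Euclidean space.

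The closest intrinsic results are qualitative. Under a lower curvature bound, Petrunin~\cite{petrunin} bounded the integral of scalar curvature, and Lebedeva and Petrunin~\cite{LP} proved that curvature tensors converge weakly along noncollapsing sequences. For the class $\cM$, Fujioka~\cite{fujioka} bounded $\int|S|$ and raised the corresponding question of convergence. Volume converges in this setting~\cite{LN}. Gromov's problem of quantifying $C^0$ convergence~\cite{gromov} concerns pointwise lower bounds near a fixed smooth metric. We know of no earlier modulus of continuity for $\Sc_M$ under a one-sided curvature bound when $n\ge3$.

Kapovitch, Lytchak, and Petrunin~\cite{KLP} studied the second-order term of \eqref{eq:taylor} as a measure on singular spaces; see also~\cite{FHS}. They observed that it assigns the wrong mass to a cone point and is not Gromov--Hausdorff stable. Our multiscale correction repairs this defect.

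Several of our tools have precedents. Averaging the Riccati equation over the geodesic flow is classical~\cite{green} and has been applied to mean ball volumes~\cite{BF,kwong}. In dimension three, areas of geodesic spheres have been studied through the Gauss--Bonnet theorem on the spheres themselves~\cite{gimeno}. Our use of the Einstein tensor imitates the monotonicity formula for stationary varifolds. Correcting a residual with successively narrower kernels is familiar from scattered-data interpolation~\cite{FI}.

\subsection*{Organization}
Section~\ref{sec:background} fixes notation and collects comparison facts. Section~\ref{sec:method} proves the formula for balls and constructs the estimator. Theorems~A and~B are proved in Sections~\ref{sec:stability} and~\ref{sec:convergence}, and Section~\ref{sec:examples} contains two examples. Technical lemmas are in the Appendix.

\section{Background}\label{sec:background}

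See~\cite{petersen} for the comparison theorems used here. Throughout, $M\in\cM$ has metric tensor $g$ and volume measure $\mu$, and $dx$ means $d\mu(x)$. Constants $C$, implied constants, and the meaning of ``small'' depend only on $n$ and $V$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$ and $\sigma_k$ for the $k$th elementary symmetric function of the eigenvalues of an operator. The Einstein tensor $G:=\Ric-\frac12Sg$ is divergence-free. The geodesic flow preserves the Liouville measure on the unit tangent bundle $SM$.

Let $v\in T_xM$ be a unit vector, let $0<\rho<1$, and put $y=\exp_x(\rho v)$. In polar coordinates about $x$, write
\[
d\mu=\theta(v,\rho)\sin^{n-1}\!\rho\;d\rho\,dv,
\]
and set $\theta(\rho v):=\theta(v,\rho)$. Define operators on $v^\perp\subset T_xM$ by
\begin{gather*}
U(x,y):=\Hess_x d(\cdot,y)-(\cot\rho) I,\qquad W(x,y):=\Hess_xd(\cdot,y)-\rho^{-1}I,\\
Q(x,y):=I-\Rm(\cdot,v)v,
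\end{gather*}
and extend them by zero on $v$. Then $Q\ge0$, Hessian comparison gives $U\ge0$, and $W=U-O(\rho)I$. We use two ways of varying the pair $(x,y)$.

If $y$ is fixed and $x$ moves away from it along a geodesic, the Riccati equation reads
\begin{equation}\label{eq:riccati}
U'+U^2+2(\cot\rho)U=Q,\qquad \theta'=\theta\tr U,
\end{equation}
where $\theta$ is taken about $y$. In particular, $\theta$ is nondecreasing and at least $1$.

If $x$ and $v$ are fixed and $y$ moves away, then
\begin{equation}\label{eq:mono}
\rho\mapsto U(x,\exp_x\rho v)\quad\text{is nondecreasing.}
\end{equation}
To see this, let $Z$ be the Jacobi field with $Z(0)=e\perp v$ and $Z(\rho)=0$, so that $\Hess d(e,e)=-\langle Z'(0),e\rangle$. The Jacobi field $\partial_\rho Z$ vanishes at $0$ and equals $-Z'(\rho)$ at $\rho$. Constancy of the Wronskian gives $\partial_\rho\Hess d(e,e)=-|Z'(\rho)|^2$. By the Rauch theorem this is at least $-|e|^2/\sin^2\rho$, which proves \eqref{eq:mono}.

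Since $\theta$ is nondecreasing and $\mu(B(x,1))\le V$, we have
\begin{equation}\label{eq:ahlfors}
\int_{S_xM}\theta(v,\rho)\,dv\le C,\qquad C^{-1}\rho^n\le\mu(B(x,\rho))\le C\rho^n\qquad(\rho\le1/2).
\end{equation}
The Rauch theorem also shows that $\log_x:=\exp_x^{-1}$ is $(1+Ct^2)$-Lipschitz on $B(x,t)$ for $t\le1/4$. Define the \emph{volume excess}
\[
e_t(x):=t^2+t^{-n}\int_{\{w\in T_xM:\,|w|<t\}}(\theta(w)-1)\,dw.
\]
It bounds the cost of replacing $\mu$ by Lebesgue measure in normal coordinates:
\begin{equation}\label{eq:flat}
\int_{|w|<t}|\operatorname{Jac}\exp_x(w)-1|\,dw\le Ct^ne_t(x).
\end{equation}
The excess need not be small at every point, but $\|e_t\|_1\le Ct^2$ by Lemma~\ref{lem:excess}.

\section{Estimating scalar curvature from volumes at many scales}\label{sec:method}

\subsection{A Gauss--Bonnet formula for balls}
Let $A(y,\rho)$ be the area of $\partial B(y,\rho)$, and define $E(y,\rho)$ by
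\begin{equation}\label{eq:GB}
\partial_\rho\big(\rho^{2-n}A(y,\rho)\big)=nv_n-\frac{\rho^{2-n}}2\int_{B(y,\rho)}S\,d\mu+E(y,\rho).
\end{equation}
The curvature term has $L^1$ norm $O(\rho^2)$ as a function of $y$. The error is one order smaller.

\begin{theorem}\label{thm:GB}
We have $\|E(\cdot,\rho)\|_1\le C\rho^3$ for $\rho\le1/16$. If $n=2$, then $E=0$.
\end{theorem}

\begin{proof}
Fix $y$. Write $d=d(\cdot,y)$, $\xi=\nabla d$, $B=B(y,\rho)$, and $b(\rho)=\int_BS$. The shape operator of $\partial B$ is $\Pi=W+\rho^{-1}I$, and
\[
A'=\int_{\partial B}\tr\Pi,\qquad A''=\int_{\partial B}\big(2\sigma_2(\Pi)-\Ric(\xi,\xi)\big).
\]
Substitute $2\sigma_2(\Pi)=(n-1)(n-2)\rho^{-2}+2(n-2)\rho^{-1}\tr W+2\sigma_2(W)$ into the second derivative of $\rho^{2-n}A$. The terms that are constant or linear in $W$ cancel, leaving
\begin{equation}\label{eq:second}
(\rho^{2-n}A)''=\rho^{2-n}\int_{\partial B}\big(2\sigma_2(W)-\Ric(\xi,\xi)\big).
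\end{equation}
Since $\Hess(d^2/2)=g+d\,W$ and $\operatorname{div}G=0$, the divergence theorem gives
\[
\rho\int_{\partial B}G(\xi,\xi)=-\frac{n-2}2\,b+\int_Bd\,\langle G,W\rangle.
\]
Because $\int_{\partial B}S=b'$, this is equivalent to
\[
\rho^{2-n}\int_{\partial B}\Ric(\xi,\xi)=\frac12(\rho^{2-n}b)'+\rho^{1-n}\int_Bd\,\langle G,W\rangle.
\]
Inserting this into \eqref{eq:second}, we obtain
\[
\partial_\rho E=2\rho^{2-n}\int_{\partial B}\sigma_2(W)-\rho^{1-n}\int_Bd\,\langle G,W\rangle.
\]
Both terms vanish if $n=2$. In general, Lemma~\ref{lem:riccati} gives
\[
\|\partial_\rho E(\cdot,\rho)\|_1\le C\rho^{2-n}\rho^{n}+C\rho^{1-n}\int_0^\rho s^n\,ds\le C\rho^2.
\]
Smoothness of $M$ gives $E(y,0+)=0$, so integration in $\rho$ finishes the proof.
\end{proof}

We use a smoothed form of this theorem. Let $\kappa(s)=c_n(1-s^2)_+^4$, normalized so that $\int_{\bR^n}\kappa(|w|)\,dw=1$, and let
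\begin{equation}\label{eq:omega}
\omega(s):=\kappa''(s)+\frac{n-2}s\kappa'(s)=48c_n(1-s^2)_+^2-8(n+5)c_n(1-s^2)_+^3.
\end{equation}
Put $\bar\omega=\int_{\bR^n}\omega(|w|)\,dw$. For any profile $p$, write $p_t(s)=t^{-n}p(s/t)$. Define
\begin{gather*}
K_tu(x):=\int\kappa_t(d(x,y))u(y)\,dy,\qquad \beta_t:=K_t1,\\
T_t(x):=\frac2{t^2}\Big(\bar\omega-\int\omega_t(d(x,y))\,dy\Big).
\end{gather*}
Thus $\beta_t$ is a smoothed volume ratio. The function $T_t$ is a linear combination of ball-volume deficits, like the estimator of~\cite{HB} but with different weights. For small $t$, \eqref{eq:ahlfors} and \eqref{eq:flat} give
\begin{equation}\label{eq:point}
\tfrac12\le\beta_t\le C,\qquad |\beta_t-1|+t|\nabla\beta_t|+t^2|T_t|+t^3|\nabla T_t|\le Ce_t.
\end{equation}

\begin{corollary}\label{cor:GB}
For small $t$, we have $\|T_t-K_tS\|_1\le Ct$. If $n=2$, then $T_t=K_tS$.
\end{corollary}

\begin{proof}
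Multiply \eqref{eq:GB} by $\chi(\rho)=-\rho^{n-2}\kappa_t'(\rho)$ and integrate by parts over $(0,t)$. The left side becomes $t^{-2}\int\omega_t(d(y,x))\,dx$. The same computation in $\bR^n$ gives $nv_n\int\chi=t^{-2}\bar\omega$. The curvature term becomes $-\frac12K_tS(y)$. Hence $K_tS-T_t=2\int\chi E\,d\rho$, and $\int|\chi|\rho^3\,d\rho\le Ct$.
\end{proof}

\subsection{Removing the bias}
Corollary~\ref{cor:GB} implies that $T_t\mu$ is close to $\beta_t\Sc_M$. This differs from $\Sc_M$ when curvature concentrates where $\beta_t>1$. To remove the factor $\beta_t$, we expand the constant function $1$ as a sum of terms $K_t\psi$.

Fix a small $r$. Put $L=\log(1/r)$ and $t_j=rL^{-j}$, and let $J$ be the largest integer with $t_J\ge r^{7/2}$. Then $J\le\frac52L/\log L$, so $C^J=r^{-o(1)}$ as $r\to0$. Define
\begin{equation}\label{eq:recursion}
R_0:=1-\frac{4\beta_r-\beta_{r/2}}3,\qquad \psi_j:=\frac{R_{j-1}}{\beta_{t_{j-1}}},\qquad R_j:=R_{j-1}-K_{t_j}\psi_j\qquad(1\le j\le J).
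\end{equation}

\begin{proposition}\label{prop:expand}
For small $r$ and $1\le j\le J$,
\[
\|\psi_j\|_\infty+t_j\|\nabla\psi_j\|_\infty\le C2^{-j},\qquad \|R_J\|_\infty\le r,\qquad \|\psi_j\|_1\le r^{-1/8}t_j^2.
\]
\end{proposition}

\begin{proof}
Fix $x\in M$ and set
\[
a_j=|R_j(x)|,\qquad \ell_j=t_j\sup_{B(x,t_j)}|\nabla R_j|,\qquad \eta_j=\Big|1-\frac{\beta_{t_{j+1}}(x)}{\beta_{t_j}(x)}\Big|.
\]
We have $\beta_t(x)=\int_{T_xM}\kappa(|w|)\theta(tw)\,dw+O(t^2)$. The integral is bounded and monotone in $t$, so $\sum_j\eta_j\le C$.

On $B(x,t_j)$, \eqref{eq:point} gives $|\nabla\psi_{j+1}|\le C(a_j+\ell_j)/t_j$. On $B(x,2t_{j+1})$, the function $\psi_{j+1}$ therefore differs from $\psi_{j+1}(x)$ by at most $C(a_j+\ell_j)/L$. It follows that
\[
a_{j+1}\le\eta_ja_j+C(a_j+\ell_j)/L,\qquad \ell_{j+1}\le C(a_j+\ell_j/L).
\]
The numbers $N_j=a_j+L^{-1/2}\ell_j$ thus satisfy $N_0\le C$ and
\[
N_{j+1}\le(\eta_j+C_1L^{-1/2})N_j
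\]
for a constant $C_1\ge1$. For small $r$ we have $C_1L^{-1/2}\le\frac12$, so $N_j\le C2^{-j}\prod_i(1+2\eta_i)\le C2^{-j}$. This proves the first estimate, because $|\psi_{j+1}(x)|+t_{j+1}|\nabla\psi_{j+1}(x)|\le CN_j$. In the same way,
\[
N_J\le C(C_1L^{-1/2})^Je^{C\sqrt L}\le r^{5/4-o(1)},
\]
since $L^{J+1}>r^{-5/2}$. This proves the second estimate.

For the third, let $[u]_t:=\|u\|_\infty+t\|\nabla u\|_\infty+\|\Hess u\|_1$. By Lemma~\ref{lem:hessian}, $[R_0]_r\le C$, and both $[\psi_{j+1}]_{t_j}$ and $[R_{j+1}]_{t_{j+1}}$ are at most $C[R_j]_{t_j}$. Hence $[\psi_j]_{t_j}\le C^j$. Now write
\[
R_j=(\beta_{t_{j-1}}-1)\psi_j+(\psi_j-K_{t_j}\psi_j).
\]
By \eqref{eq:point} and Lemmas~\ref{lem:excess} and~\ref{lem:hessian}, $\|R_j\|_1\le C^jt_{j-1}^2$ for $j\ge1$, and $\|R_0\|_1\le Cr^2$. Therefore $\|\psi_j\|_1\le C^jL^4t_j^2\le r^{-o(1)}t_j^2$.
\end{proof}

Define a \emph{leading term} and a \emph{correction} by
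\begin{equation}\label{eq:terms}
T^*:=\frac{4T_r-T_{r/2}}3=-\frac8{3r^2}\int(\omega_r-\omega_{r/2})(d(\cdot,y))\,dy,\qquad
\Gamma:=\sum_{j=1}^J\psi_jT_{t_j}.
\end{equation}
The kernel of $T^*$ has mean zero in $\bR^n$. This will make it insensitive to errors in the volume measure.

\begin{corollary}\label{cor:population}
For small $r$, we have $\|(T^*+\Gamma)\mu-\Sc_M\|_{\BL}\le Cr$.
\end{corollary}

\begin{proof}
Let $|\varphi|\le1$ and $\operatorname{Lip}\varphi\le1$. Corollary~\ref{cor:GB}, Proposition~\ref{prop:expand}, and the symmetry of $K_t$ give
\[
\int\varphi(T^*+\Gamma)\,d\mu=\int\Big(\frac{4K_r\varphi-K_{r/2}\varphi}3+\sum_jK_{t_j}(\varphi\psi_j)\Big)S\,d\mu+O(r).
\]
Since $|K_t(\varphi\psi)-\varphi K_t\psi|\le Ct\|\psi\|_\infty$, the expression in parentheses equals $\varphi(1-R_J)+O(r)=\varphi+O(r)$ uniformly. Finally, $\|S\|_1\le C$ by Lemma~\ref{lem:riccati}.
\end{proof}

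\subsection{Volume weights}
Let $(Y,d_Y)$ be a finite metric space and put $h=r^5$. In place of a density estimate, we choose weights $m\colon Y\to[0,\infty)$ that solve the linear program
\begin{equation}\label{eq:LP}
\text{maximize }\sum_zm(z)\quad\text{subject to}\quad\sum_z\kappa_h(d_Y(y,z))\,m(z)\le1\ \text{ for all }y\in Y.
\end{equation}
A maximizer exists because $\kappa(0)>0$. Although the objective is global, every maximizer is accurate locally.

\begin{lemma}\label{lem:weights}
Let $r$ be small, let $\iota\colon Y\to M$ be an $(r^2,r^7)$-approximation, and put $\nu=\iota_*m$. Let $h\le t\le10r$. Then $\nu(B(x,t))\le Ct^n$ for all $x$. If a Borel function $u\colon M\to[-1,1]$ vanishes outside a ball of radius $t$ and satisfies $|u(x)-u(x')|\le(d(x,x')+h)/t$, then
\[
\Big|\int u\,d(\nu-\mu)\Big|\le Ct^n(r^2+h/t).
\]
\end{lemma}

\begin{proof}
By the constraints in \eqref{eq:LP}, every ball of radius $h/8$ has $\nu$-mass at most $Ch^n$. The first claim follows by covering, using \eqref{eq:ahlfors}. For the second claim, we may assume that $u\ge0$.

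Distances of order $h$ are distorted by $O(r^2h)$, and $\iota(Y)$ is $r^2h$-dense. Hence $\int\kappa_h(d(x,\cdot))\,d\nu\le1+Cr^2$ for all $x\in M$. Multiplying by $u(x)$ and integrating gives $\int K_hu\,d\nu\le(1+Cr^2)\int u\,d\mu$. Since $K_hu\ge(1-Ch^2)(u-2h/t)_+$, the required upper bound on $\int u\,d\nu$ follows.

For the lower bound, put $w(x)=1/\max\{1,\sup_{B(x,h)}\beta_h\}$. Then $K_hw\le1$. By \eqref{eq:point} and Lemma~\ref{lem:excess}(ii), $1-w\le Ce_{2h}$. Choose a Borel map $\pi\colon M\to Y$ with $d(\iota\pi x,x)\le r^7$. For a suitable $C$, the weights $m_0=(1-Cr^2)\pi_*(w\mu)$ are feasible for \eqref{eq:LP}.

On each set $\{z:d_Y(y,z)<h\}$, the oscillation of $u\circ\iota$ is at most $5h/t$. The weights
\[
(1-u\circ\iota)\,m+(u\circ\iota-5h/t)_+\,m_0
\]
are therefore feasible as well. Optimality of $m$ gives
\[
\int u\,d\nu\ge\int(u\circ\iota-5h/t)_+\,dm_0\ge\int u\,d\mu-Ct^n(r^2+h/t),
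\]
where the last step uses Lemma~\ref{lem:excess}(iii) to bound the integral of $1-w$ over the ball.
\end{proof}

Take a $C/t$-Lipschitz partition of unity subordinate to balls of radius $t/2$ with bounded overlap. Lemma~\ref{lem:weights} then gives, for every Lipschitz $u$ and $h\le t\le r$,
\begin{equation}\label{eq:quadrature}
\Big|\int u\,d(\nu-\mu)\Big|\le C(r^2+h/t)\int_M\sup_{B(x,t)}\big(|u|+t|\nabla u|\big)\,dx.
\end{equation}

\subsection{The estimate}

\begin{definition}\label{def:estimator}
Given $Y$, $n$, and $r$, let $m$ solve \eqref{eq:LP}. Define $\hat K_t$, $\hat\beta_t$, $\hat T_t$, $\hat T^*$, $\hat R_j$, and $\hat\psi_j$ by the formulas above, with $(Y,d_Y,m)$ in place of $(M,d,\mu)$ and with any quotient by zero set to zero. Let $\tau_j=r^{5/4}t_j^{-2}$. Let $\hat T_j^\flat$ equal $\hat T_{t_j}$ where $|\hat T_{t_j}|>\tau_j$, and zero elsewhere. The estimate is
\[
\widehat{\Sc}:=(\hat T^*+\hat\Gamma)\,m,\qquad\text{where}\quad\hat\Gamma:=\sum_{j=1}^J\hat\psi_j\hat T_j^\flat.
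\]
\end{definition}

\subsection{Computational complexity}
The program \eqref{eq:LP} has $|Y|$ nonnegative variables and $|Y|$ constraints. The remaining work consists of $O(J)$ matrix--vector products. Only distances smaller than $r$ are used, and the value of $V$ is not needed.

\section{Stability}\label{sec:stability}

\begin{theorem}[Stability]\label{thm:stability}
If $M,M'\in\cM$ and $f\colon M'\to M$ is an $(\eps,\delta)$-approximation, then $\|f_*\Sc_{M'}-\Sc_M\|_{\BL}\le C(\eps^{1/2}+\delta^{1/7})$.
\end{theorem}

We first fix the setting of the proof. Primes denote objects on $M'$. We may assume that $\delta>0$. Since $\|S\|_1\le C$ on both manifolds, we may also assume that $\eps$ and $\delta$ are small. Choose a Borel map $\bar f\colon M\to M'$ with $d(f\bar fx,x)\le2\delta$. It is a $(2\eps,C\delta)$-approximation, and $d'(\bar ffx',x')\le C\delta$. Put
\[
r=C_0\max\{\eps^{1/2},\delta^{1/7}\},
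\]
where $C_0$ is so large that $f$, $\bar f$, and their restrictions to $\delta$-dense subsets are $(r^2,r^7)$-approximations.

It suffices to treat $1$-Lipschitz test functions $\varphi\colon M\to[0,1]$. The function $\varphi'(x')=\inf_z\big(\varphi(fz)+2d'(x',z)\big)$ is $2$-Lipschitz and takes values in $[0,1]$. It satisfies
\begin{equation}\label{eq:test}
|\varphi'-\varphi\circ f|\le2\delta,\qquad|\varphi-\varphi'\circ\bar f|\le4\delta.
\end{equation}

A relative error of $r^2$ in the distances can change $T^*$ by an amount of order one at each point. The next proposition shows that these changes cancel.

\begin{proposition}\label{prop:leading}
We have $\big|\int\varphi\,T^*\,d\mu-\int\varphi'\,(T^*)'\,d\mu'\big|\le Cr$.
\end{proposition}

\begin{proof}
Let $p$ be $(1-s^2)_+^2$ or $(1-s^2)_+^3$. Both profiles are nonincreasing and $C^{1,1}$. Put $q=p_r-p_{r/2}$, and write
\begin{equation}\label{eq:Lambda}
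\Lambda(\varphi,d,\nu):=\iint\varphi(x)\,q(d(x,y))\,d\nu(x)\,d\nu(y).
\end{equation}
By \eqref{eq:omega} and \eqref{eq:terms}, it is enough to show that $\Lambda(\varphi,d,\mu)$ and $\Lambda(\varphi',d',\mu')$ differ by $O(r^3)$. The setting is symmetric up to constants, so we need only prove that
\begin{equation}\label{eq:oneside}
\Lambda(\varphi',d',\mu')\ge\Lambda(\varphi,d,\mu)-Cr^3.
\end{equation}

\emph{Step 1: changing the metric.}
Let $D(x,y)=d'(\bar fx,\bar fy)$, which is a pseudometric on $M$, and let $\Delta=D-d$. Only pairs with $d\le2r$ contribute below, and $|\Delta|\le Cr^3$ for these pairs. Let $k=-\partial_sp_r$. This function is supported in $[0,r]$ and satisfies $0\le k\le Cr^{-n-1}$. Taylor's formula gives
\begin{equation}\label{eq:linear}
\Lambda(\varphi,D,\mu)-\Lambda(\varphi,d,\mu)=\iint\varphi(x)\big(2^{n+1}k(2d)-k(d)\big)\Delta\,dx\,dy+O(r^4).
\end{equation}
Let $z$ be the midpoint of $x$ and $y$ in $M$. The triangle inequality for $D$ says that $\Delta(x,y)\le\Delta(x,z)+\Delta(y,z)$. Exchanging $x$ and $y$ in the second term, we obtain
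\begin{align*}
\iint\varphi(x)k(d)\Delta(x,y)\,dx\,dy
&\le\iint(\varphi(x)+\varphi(y))\,k(d(x,y))\,\Delta(x,z)\,dx\,dy\\
&=2\iint\varphi(x)\,k(d(x,y))\,\Delta(x,z)\,dx\,dy+O(r^3)\\
&=2^{n+1}\iint\varphi(x)\,k(2d(x,z))\,\Delta(x,z)\,dx\,dz+O(r^3).
\end{align*}
In the last line we substituted $\log_xy=2\log_xz$. By \eqref{eq:flat}, passing to Lebesgue measure and back costs $Cr^2\|e_r\|_1=O(r^4)$. Hence \eqref{eq:linear} is at least $-Cr^3$.

\emph{Step 2: changing the measure.}
By \eqref{eq:test}, $\Lambda(\varphi,D,\mu)=\Lambda(\varphi',d',\bar f_*\mu)+O(\delta)$. Let $Y\subset M'$ be a finite $\delta$-dense set with the metric $d'$, and let $m$ solve \eqref{eq:LP}. Suppose that $u\colon M'\to[-1,1]$ is $1/r$-Lipschitz and vanishes outside a ball of radius $r$. Apply Lemma~\ref{lem:weights} on $M$ to a constant multiple of $u\circ\bar f$ with $t=10r$, and then on $M'$ to $u$. This gives
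\begin{align*}
\int u\circ\bar f\,d\mu&=\int u\circ\bar f\circ f\,dm+O(r^{n+2})\\
&=\int u\,dm+O(r^{n+2})=\int u\,d\mu'+O(r^{n+2}).
\end{align*}
Thus $\bar f_*\mu$ satisfies \eqref{eq:quadrature} on $M'$ with $t=r$. Lemma~\ref{lem:measure} gives $\Lambda(\varphi',d',\bar f_*\mu)=\Lambda(\varphi',d',\mu')+O(r^3)$. Together with Step~1, this proves \eqref{eq:oneside}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
The set $Y$ from Step~2 approximates $M'$ by inclusion and $M$ by $f$, while $\hat\Gamma$ and $m$ depend only on $Y$. Lemma~\ref{lem:correction}, applied to both maps, and \eqref{eq:test} give
\[
\int\varphi\,\Gamma\,d\mu=\int(\varphi\circ f)\,\hat\Gamma\,dm+O(r)=\int\varphi'\,\hat\Gamma\,dm+O(r)=\int\varphi'\,\Gamma'\,d\mu'+O(r).
\]
Add the estimate of Proposition~\ref{prop:leading} and apply Corollary~\ref{cor:population} on both manifolds. The result is $\int\varphi\,d\Sc_M=\int\varphi'\,d\Sc_{M'}+O(r)$. Replacing $\varphi'$ by $\varphi\circ f$ costs $O(\delta)$.
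\end{proof}

\section{Convergence}\label{sec:convergence}

When $d_Y$ does not come from a manifold, the symmetry used in Proposition~\ref{prop:leading} is not available. We then bound the effect of distortion on the leading term directly.

\begin{theorem}\label{thm:convergence}
There is $r_0=r_0(n,V)>0$ with the following property. Let $r\le r_0$, $\eps\le r^2$, and $\delta\le r^7$. If $Y$ is finite, $M\in\cM$, and $\iota\colon Y\to M$ is an $(\eps,\delta)$-approximation, then
\[
\|\iota_*\widehat{\Sc}-\Sc_M\|_{\BL}\le C\,(r+\eps/r^2).
\]
\end{theorem}

Theorem~B follows by taking $r=\max\{\eps^{1/3},\delta^{1/7}\}$.

\begin{proof}
Let $|\varphi|\le1$ and $\operatorname{Lip}\varphi\le1$, and put $\nu=\iota_*m$. The function $q$ in \eqref{eq:Lambda} is $Cr^{-n-1}$-Lipschitz, and $\nu(B(x,2r))\le Cr^n$ for all $x$. Therefore
\[
\Lambda(\varphi\circ\iota,d_Y,m)=\Lambda(\varphi,d,\nu)+O(\eps+\delta/r)=\Lambda(\varphi,d,\mu)+O(\eps+r^3),
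\]
where the second equality is Lemma~\ref{lem:measure}. By \eqref{eq:omega} and \eqref{eq:terms},
\[
\int(\varphi\circ\iota)\,\hat T^*\,dm=\int\varphi\,T^*\,d\mu+O(r+\eps/r^2).
\]
Lemma~\ref{lem:correction} and Corollary~\ref{cor:population} complete the proof.
\end{proof}

\begin{corollary}\label{cor:sample}
Let $Y$ consist of $N\ge2$ independent points from a probability measure on $M\in\cM$ that is at least $a\mu$, where $a>0$. Suppose that the observed distances satisfy $|d_Y-d|\le\eps d+\delta$. For a suitable constant $C_2$, put
\[
r=\max\Big\{\eps^{1/3},\ \delta^{1/7},\ \Big(\frac{C_2\log N}{aN}\Big)^{1/(7n)}\Big\}.
\]
If $r\le r_0$, then $\|\widehat{\Sc}-\Sc_M\|_{\BL}\le Cr$ with probability at least $1-1/N$.
\end{corollary}

\begin{proof}
By \eqref{eq:ahlfors} and a union bound over a net, $Y$ fails to be $s$-dense with probability at most $Cs^{-n}\exp(-aNs^n/C)$. Since $a\le1/\mu(M)\le C$, this is at most $1/N$ when $s=r^7$ and $C_2$ is large. Now apply Theorem~\ref{thm:convergence}.
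\end{proof}

\begin{corollary}\label{cor:optimal}
For small $\eps$ and $\delta$, there is an estimator, depending only on $Y,n,V,\eps,\delta$, whose error is at most $C(\eps^{1/2}+\delta^{1/7})$ for every $(\eps,\delta)$-approximation from a finite space $Y$ to a manifold in $\cM$. If $V\ge(2\pi)^n$ and $0<\delta\le\eps^{7/2}$, then the smallest worst-case error of any estimator is of exact order $\eps^{1/2}$.
\end{corollary}

\begin{proof}
Choose any $M'\in\cM$ that admits an $(\eps,\delta)$-approximation $\iota'\colon Y\to M'$. Choose a Borel map $\pi\colon M'\to Y$ with $d'(\iota'\pi x,x)\le\delta$, and output $\pi_*\Sc_{M'}$. If $\iota\colon Y\to M$ is the true map, then $\iota\circ\pi$ is a $(C\eps,C\delta)$-approximation, so Theorem~\ref{thm:stability} applies. The lower bound is proved in Section~\ref{sec:torus}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The square root is optimal}\label{sec:torus}
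For a large integer $k$, give $(\bR/2\pi\mathbb Z)^n$ the metric
\[
g_k=dx_1^2+F(x_1)^2dx_2^2+dx_3^2+\dots+dx_n^2,\qquad F(x_1)=1+\tfrac12k^{-2}\sin kx_1.
\]
Its volume is $(2\pi)^n$, and its sectional curvatures are at most $|F''/F|\le1$. The Christoffel symbols are $O(1/k)$, so a geodesic of length at most $2$ is $C^1$-close to a straight segment and cannot be closed. Klingenberg's lemma then shows that the injectivity radius is at least $1$.

The identity map from the flat torus is a $(k^{-2},0)$-approximation. The scalar-curvature measure of $g_k$ is $\sin(kx_1)\,dx$. The function $\varphi=k^{-1}\sin kx_1$ is $1$-Lipschitz for both metrics, and
\[
\int\varphi\,d\Sc_{g_k}=\frac{(2\pi)^n}{2k}.
\]
Taking $k=\lceil\eps^{-1/2}\rceil$ shows that the exponent $1/2$ in Theorem~\ref{thm:stability} is optimal. A sufficiently dense finite subset of the flat torus is an $(\eps,\delta)$-approximation of both manifolds. Every estimator therefore errs by at least $(2\pi)^n/(4k)$ on one of them. The example also shows that the exponent of $\delta$ cannot exceed $1/2$, and that pointwise values of $S$ cannot be estimated uniformly on $\cM$.

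\subsection{The correction is necessary}
Take a large flat surface of genus two with one cone point of angle $6\pi$. Smooth it within distance $s$ of that point, keeping the curvature nonpositive. For small $s$, the resulting surfaces lie in a single class $\cM$. For fixed $r$, we have $\beta_r\to3$ uniformly on the support of $S$ as $s\to0$. By Corollary~\ref{cor:GB},
\[
\int T_r\,d\mu=\int\beta_rS\,d\mu\longrightarrow-24\pi,\qquad\text{whereas}\qquad\int S\,d\mu=-8\pi.
\]
Thus no choice of small radius makes $T_r$ or $T^*$ uniformly accurate, even with exact distances and volumes. This is the negatively curved counterpart of~\cite[Example 1.14]{KLP}.

\section{Conclusions}

Under an upper curvature bound, with control of the volume and the injectivity radius, distances determine the scalar-curvature measure with a square-root modulus of continuity in the relative error. Ball volumes suffice to compute the measure, provided that several scales are combined. The construction needs neither smoothness bounds on the curvature nor an estimate of the sampling density.

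Three questions remain. The best exponent for additive errors lies between $1/7$ and $1/2$, and we have not determined it. We do not know whether an efficient estimator attains the rate $\eps^{1/2}$. Finally, it would be interesting to obtain a rate in the theorem of Lebedeva and Petrunin~\cite{LP}. Our proof does not extend to lower curvature bounds, because it uses the absence of cut points and the signs of $U$ and $Q$.

\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{theorem}{0}
\setcounter{equation}{0}

This appendix supplies the estimates quoted above. Lemmas~\ref{lem:riccati}--\ref{lem:hessian} use only Section~\ref{sec:background} and \eqref{eq:point}.

For a continuous function $F$ of pairs of distinct points at distance less than $1$, define
\begin{equation}\label{eq:average}
\av{F}(\rho):=\int_{SM}F(x,\exp_x\rho v)\,\theta(v,\rho)\,dv\,dx=\int_{SM}F(\exp_y\rho v,y)\,\theta(v,\rho)\,dv\,dy.
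\end{equation}
The two expressions agree because each, multiplied by $\sin^{n-1}\rho$, is the density of the pushforward of $F\,\mu\otimes\mu$ under $d$.

\begin{lemma}\label{lem:riccati}
We have $\|S\|_1\le C$. For $\rho\le1/16$,
\[
\int_{SM}(\theta(v,\rho)-1)\le C\rho^2,\qquad\av{|W|+|\sigma_2(W)|}(\rho)\le C\rho,\qquad\av{|\langle G,W\rangle|}(\rho)\le C.
\]
\end{lemma}

The first assertion is Fujioka's theorem~\cite{fujioka}. The argument below recovers it along the way.

\begin{proof}
Write $\sigma_k=\sigma_k(U)$, and put
\[
\Psi_k=\av{\sigma_k},\qquad H_1=\av{\tr Q+2\sigma_2},\qquad H_2=\av{\tr U\tr Q-\tr(UQ)+3\sigma_3}.
\]
In the first expression in \eqref{eq:average}, $Q$ does not depend on $\rho$, while $\theta$ and $U$ are nonnegative and nondecreasing. Since $(\tr Q)I-Q\ge0$, all of the functions $\Psi_k$, $H_1$, and $H_2$ are nonnegative and nondecreasing.

Next, differentiate the second expression in \eqref{eq:average} using \eqref{eq:riccati}. The identities $\sigma_1^2-\tr U^2=2\sigma_2$ and $\sigma_1\tr U^2-\tr U^3=\sigma_1\sigma_2-3\sigma_3$ give
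\begin{equation}\label{eq:hierarchy}
\Psi_0'=\Psi_1,\qquad(\Psi_1\sin^2\rho)'=H_1\sin^2\rho,\qquad(\Psi_2\sin^4\rho)'=H_2\sin^4\rho.
\end{equation}
By \eqref{eq:ahlfors}, $\Psi_0(1/2)\le C$. Monotonicity and \eqref{eq:hierarchy} now give, in turn,
\[
\Psi_1(\tfrac14)\le C,\qquad H_1(\tfrac18)\le C,\qquad\Psi_2(\tfrac18)\le\tfrac12H_1(\tfrac18)\le C,\qquad H_2(\tfrac1{16})\le C.
\]
Integrating \eqref{eq:hierarchy} from $0$ shows that $\Psi_1(\rho)+\Psi_2(\rho)\le C\rho$ and $\Psi_0(\rho)-\Psi_0(0+)\le C\rho^2$ for $\rho\le1/16$. The estimates for $\theta$, $W$, and $\sigma_2(W)$ follow, because
\[
|W|\le C(\sigma_1+\rho),\qquad|\sigma_2(W)|\le\sigma_2+C\rho\sigma_1+C\rho^2.
\]
Moreover, $v_n\int(n(n-1)-S)\,d\mu=H_1(0+)\le C$. The integrand is nonnegative, so $\|S\|_1\le C$.

It remains to treat $G$. The tensor $\tilde G=G+\binom{n-1}2g$ is divergence-free and satisfies $\int\tr\tilde G\le C$. It is also nonnegative, since $\tilde G(e,e)=\sum_{i<j}(1-\sec(e_i,e_j))$ for a unit vector $e$ and an orthonormal basis $(e_i)$ of $e^\perp$. Choose a smooth $\chi\ge0$ that is supported in $(\frac1{32},\frac14)$ and equals $1$ on $[\frac1{16},\frac18]$. For $d=d(\cdot,y)$, we have $U\le\Hess d$, so
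\[
\int\chi(d)\langle\tilde G,U\rangle\,dx\le\int\chi(d)\langle\tilde G,\Hess d\rangle\,dx=-\int\chi'(d)\,\tilde G(\nabla d,\nabla d)\,dx\le C.
\]
Integrate over $y$. The function $\av{\langle\tilde G,U\rangle}$ is nonnegative and nondecreasing by \eqref{eq:mono}, so it is at most $C$ on $(0,\frac1{16}]$. Finally,
\[
|\langle G,W\rangle|\le\langle\tilde G,U\rangle+C(\sigma_1+\rho\tr\tilde G+\rho),
\]
and $\av{\tr\tilde G}\le C$ by \eqref{eq:ahlfors}.
\end{proof}

\begin{lemma}\label{lem:excess}
For small $t$, all $0<s\le t$, and all $y\in M$:
\begin{enumerate}
\item[(i)] $e_t\le C$ and $\|e_t\|_1\le Ct^2$;
\item[(ii)] $\sup_{B(y,t)}e_t\le Ce_{2t}(y)$;
\item[(iii)] $\int_{B(y,t)}e_s\,d\mu\le Ct^{n-1}s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:ahlfors} and Lemma~\ref{lem:riccati}.

For (ii), let $x\in B(y,t)$. The set $\log_yB(x,t)$ lies in $\{|w|<2t\}$, and it also lies in a Euclidean ball of radius $(1+Ct^2)t$. Computing the volume of $B(x,t)$ in normal coordinates about $x$ and about $y$, we find that
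\[
v_nt^n+t^ne_t(x)-Ct^{n+2}\le\mu(B(x,t))\le v_nt^n+Ct^{n+2}+(2t)^ne_{2t}(y).
\]
This proves (ii), since $e_{2t}\ge t^2$.

For (iii), let $\gamma$ be the geodesic with initial vector $v$, and let $k=\lfloor t/s\rfloor$. By \eqref{eq:mono}, $U(\gamma(\rho),\gamma(0))\ge U(\gamma(\rho),\gamma(is))$ for $\rho>is$. Integrating $(\log\theta)'=\tr U$ gives
\[
\theta(v,t)\ge\prod_{i=0}^{k-1}\theta(\gamma'(is),s)\ge\sum_{i=0}^{k-1}\big(\theta(\gamma'(is),s)-1\big).
\]
Integrate over the unit vectors based in $B(y,2t)$. The left side gives at most $Ct^n$. By invariance of the Liouville measure, each term on the right gives at least $\int_{B(y,t)}\int_{S_xM}(\theta(v,s)-1)\,dv\,dx$. This integral is therefore at most $Ct^n/k$, and (iii) follows because $\theta$ is nondecreasing.
\end{proof}

\begin{lemma}\label{lem:hessian}
Let $[u]_t=\|u\|_\infty+t\|\nabla u\|_\infty+\|\Hess u\|_1$. For small $t$ and $u\in C^2(M)$,
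\[
\|K_tu-u\|_1\le Ct^2[u]_t,\qquad[K_tu]_t\le C[u]_t,\qquad[u/\beta_t]_t\le C[u]_t.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ahlfors}, $|K_tu|+t|\nabla K_tu|\le C\|u\|_\infty$. Let $k(w)=\kappa_t(|w|)$ on $T_xM$. For $y=\exp_xw$,
\[
\Hess_x\kappa_t(d(x,y))=D^2k(w)+\kappa_t'(|w|)\,W(x,y).
\]
By Lemma~\ref{lem:riccati}, the second term contributes at most $C\|u\|_\infty$ to $\|\Hess K_tu\|_1$. In the remaining integrals, replace $\mu$ by Lebesgue measure. By \eqref{eq:flat} and Lemma~\ref{lem:excess}(i), the cost in $L^1$ is $Ct^2\|u\|_\infty$ for $K_tu$ and $C\|u\|_\infty$ for its Hessian. We are left with
\[
\int k(w)\,u(\exp_xw)\,dw\qquad\text{and}\qquad\int D^2k(w)\,u(\exp_xw)\,dw.
\]
The affine part $u(x)+\langle\nabla u(x),w\rangle$ of $u\circ\exp_x$ contributes $u(x)$ and $0$, respectively. The remainder is at most $t^2\int_0^1|\Hess u|(\exp_xsw)\,ds$. Invariance of the Liouville measure gives
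\[
\int_M\int_{|w|<t}|\Hess u|(\exp_xsw)\,dw\,dx=v_nt^n\|\Hess u\|_1.
\]
The first two estimates follow. In particular, $\|\Hess\beta_t\|_1\le C$. By \eqref{eq:point}, we also have $\|\nabla\beta_t\|_\infty\le C/t$ and $\|\nabla\beta_t\|_1\le Ct$. The third estimate now follows from the product rule.
\end{proof}

\begin{lemma}\label{lem:measure}
Let $r$ be small, and suppose that a finite measure $\nu$ satisfies \eqref{eq:quadrature} with $t=r$. If $|\varphi|\le1$ and $\operatorname{Lip}\varphi\le2$, then the functional \eqref{eq:Lambda} satisfies
\[
|\Lambda(\varphi,d,\nu)-\Lambda(\varphi,d,\mu)|\le Cr^3.
\]
\end{lemma}

\begin{proof}
With $t=r$, the factor in \eqref{eq:quadrature} is $O(r^2)$. Put $\tau=\nu-\mu$. The difference in question is $\int(u_1+u_2+u_3)\,d\tau$, where
\begin{gather*}
u_1(y)=\varphi(y)\int q(d(x,y))\,dx,\qquad u_2(y)=\int\varphi(x)q(d(x,y))\,dx,\\
u_3(y)=\int\varphi(x)q(d(x,y))\,d\tau(x).
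\end{gather*}
The function $w\mapsto q(|w|)$ and its gradient have integral zero over $\bR^n$. By \eqref{eq:flat} and the Lipschitz bound on $\varphi$, we get $|u_i|+r|\nabla u_i|\le C(r+e_r)$ for $i=1,2$. These two terms therefore contribute $O(r^3)$, by \eqref{eq:quadrature} and Lemma~\ref{lem:excess}.

For $u_3$, fix $y$. Both $q(d(x,y))$ and $r\nabla_yq(d(x,y))$ are functions of $\log_yx$ that are supported in $\{|w|\le r\}$, bounded by $Cr^{-n}$, and $Cr^{-n-1}$-Lipschitz. Since $\log_y$ is $2$-Lipschitz on $B(y,2r)$, applying \eqref{eq:quadrature} in the variable $x$ gives $|u_3|+r|\nabla u_3|\le Cr^2$. A second application gives $\int u_3\,d\tau=O(r^4)$.
\end{proof}

\begin{lemma}\label{lem:correction}
Let $r$ be small, let $Y$ be finite, and let $\iota\colon Y\to M$ be an $(r^2,r^7)$-approximation. Then
\[
\|\iota_*(\hat\Gamma m)-\Gamma\mu\|_{\BL}\le Cr\qquad\text{and}\qquad\int|\hat\Gamma|\,dm\le C.
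\]
\end{lemma}

\begin{proof}
We regard functions on $M$ as functions on $Y$ by composing with $\iota$. Let $r^{7/2}\le t\le r$, so that $r^2+h/t\le2r^{3/2}$. Let $p$ be $\kappa$ or $\omega$, and let $u$ be Lipschitz. Replace $d_Y$ by $d$ and apply Lemma~\ref{lem:weights} to obtain
\[
\Big|\sum_zp_t(d_Y(y,z))\,u(\iota z)\,m(z)-\int p_t(d(\iota y,x))\,u(x)\,dx\Big|\le Cr^{3/2}\big(\|u\|_\infty+t\|\nabla u\|_\infty\big).
\]
Taking $u=1$ gives $|\hat\beta_t-\beta_t|\le Cr^{3/2}$ and $|\hat T_{t_j}-T_{t_j}|\le\tau_j/2$. In particular, $\hat\beta_t\ge1/4$, and $\hat K_t$ is bounded by $C$ in the supremum norm. Taking $u=\psi_j$ and arguing by induction in \eqref{eq:recursion} gives
\[
|\hat\psi_j-\psi_j|+|\hat R_j-R_j|\le C^{j}r^{3/2}\le r^{11/8}.
\]

Write $T=T_{t_j}$. Where $\hat T_j^\flat=0$, we have $|T|\le\frac32\tau_j$. Elsewhere, $|\hat T_j^\flat-T|\le\frac12\tau_j\le|T|$. In both cases,
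\[
|\hat T_j^\flat-T|\le\min\{|T|,2\tau_j\},\qquad|\hat T_j^\flat|\le2|T|.
\]
It follows that
\[
|\hat\psi_j\hat T_j^\flat-\psi_jT|\le F_j:=2r^{11/8}|T|+|\psi_j|\min\{|T|,2\tau_j\}.
\]
We have $\|T\|_1\le C$ and $\|\psi_j\|_1\le r^{-1/8}t_j^2$, so $\int F_j\,d\mu\le Cr^{9/8}$.

Let $|\varphi|\le1$ and $\operatorname{Lip}\varphi\le1$. By \eqref{eq:point} and Proposition~\ref{prop:expand}, each of the functions $u=F_j$, $u=\varphi\psi_jT$, and $u=|\psi_jT|$ satisfies $|u|+t_j|\nabla u|\le Ct_j^{-2}e_{t_j}$ almost everywhere. By \eqref{eq:quadrature} and Lemma~\ref{lem:excess}, its integrals against $\iota_*m$ and $\mu$ differ by $O(r^{3/2})$. Hence
\[
\Big|\int\varphi\,\hat\psi_j\hat T_j^\flat\,dm-\int\varphi\,\psi_jT\,d\mu\Big|\le Cr^{9/8},\qquad\int|\hat\psi_j\hat T_j^\flat|\,dm\le C(2^{-j}+r^{9/8}).
\]
Summing over $j\le J=O(\log(1/r))$ proves both claims.
\end{proof}

\end{document}
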